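\documentclass{llncs}
\usepackage{url,amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\da}{d_{(\alpha)}}

\title{One Sketch for All $l_\alpha$ Distances:\\ Tight Bounds Using Random Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Stable random projections estimate the $l_\alpha$ distance between points of $\mathbb{R}^D$ within a factor $1\pm\epsilon$ from $O(\epsilon^{-2})$ numbers, provided $\alpha$ is fixed in advance. A {\em universal} sketch must answer for an $\alpha$ chosen afterwards. The family $0\le\alpha\le2$ is the leading example in Nelson's universal sketching problem (2009). In data streams, the best known bounds for it were $O(\epsilon^{-2}\log^2D)$ and $\Omega(\epsilon^{-2}\log D)$ bits.

We determine the cost of every range $[a,2]$ with $0\le a\le1$. The optimal number of projections is $\Theta(\epsilon^{-2}\min\{\sqrt{\log D\log(2/a)},\log D\})$, and the optimal streaming space is $\Theta(\epsilon^{-2}\log^2D/\sqrt{1+a\log D})$ bits. The space is thus $\Theta(\epsilon^{-2}\log^{3/2}D)$ for any fixed $a>0$, and $\Theta(\epsilon^{-2}\log^2D)$ for the whole family.

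The upper bounds come from a \textbf{\em random quantile} estimator. It rests on the observation behind Li's optimal quantile estimator: selecting can be done first and the $\alpha$th power taken last.
\end{abstract}

\section{Introduction}

The $l_\alpha$ distance between two data points with difference $u\in\mathbb{R}^D$ is
\[
\da=\sum_{i=1}^D|u_i|^\alpha,\qquad 0<\alpha\le2,
\]
and $d_{(0)}$ is the number of nonzero entries of $u$. This paper asks how much must be stored about each point if $\alpha$ is not yet known.

\subsection{The Exponent as a Tuning Parameter}

In distance-based learning, $\alpha$ is often chosen by validation. In network monitoring, different exponents reveal different features of the same traffic. If the data pass by only once, a summary has to be built before anyone knows which exponent will be needed.

\subsection{Stable Random Projections and Quantiles}

If $\mathbf{R}\in\mathbb{R}^{D\times k}$ has i.i.d. symmetric $\alpha$-stable entries, then the entries $x_j$ of $\mathbf{R}^{\rm T}u$ are stable with scale parameter $\da$ \cite{Indyk}. Li \cite{Li} estimates $\da$ by selecting one quantile of the $|x_j|$ and raising it to the power $\alpha$. He treats the level of the quantile as a design variable and chooses it to minimize the variance.

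Li postpones the power in order to save computing time. We use a different consequence: the selected value does not depend on the power applied to it later. With stable projections this gains nothing, because $\mathbf{R}$ itself depends on $\alpha$. We therefore change the matrix, so that different exponents are served by different quantile levels of one distribution.

\section{The Universal Estimation Problem}

Fix $0\le a\le1$. A randomized summary of $u$ is {\em universal for $[a,2]$} if it is built without knowing $\alpha$ and, for every $u$ and every $\alpha\in[a,2]$, yields an estimate in $(1\pm\epsilon)\da$ with probability at least $2/3$. We consider two measures of cost.
\begin{itemize}
\item \textbf{\em Projections.} The summary is $\mathbf{R}^{\rm T}u$ for a random real $D\times k$ matrix $\mathbf{R}$, and the estimator may know $\mathbf{R}$. The cost is $k$.
\item \textbf{\em Bits.} The vector $u$ starts at $0$ and receives at most $D^{c_0}$ updates $u_i\leftarrow u_i+z$, with integers $|z|\le D^{c_0}$. Here $c_0\ge42$ is any fixed constant. The algorithm makes one pass and need not be linear. The cost is the number of bits retained between updates, including random seeds. Computation is not charged.
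\end{itemize}
Throughout, $L=\ln D$, $D$ is sufficiently large, and $D^{-1/4}\le\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. The constants $C,c>0$ may change from line to line. They are absolute, as are all implied constants, except that the upper bound on bits depends on $c_0$.

\subsection{Several Previous Approaches}

Nelson \cite{Nelson} posed universal sketching as an open direction, with $0\le\alpha\le2$ as the leading example. He suggested that interpolation in $\alpha$, as in \cite{HNO}, should cover this family in only slightly more space than one exponent needs. One fixed $\alpha\in(0,2]$ needs $\Theta(\epsilon^{-2}L)$ bits \cite{KNW}.

Interpolation, and universal sketches based on heavy hitters \cite{BOR,BBCKY}, lose polylogarithmic factors. The best upper bound we know is due to Wang \cite{Wang}. His sketch keeps $O(\epsilon^{-2})$ counters at each of $O(L)$ subsampling rates, for $O(\epsilon^{-2}L^2)$ bits in all. We know of no earlier lower bound beyond the one for a single exponent. This left a gap of a factor $L$, even for the range $[1,2]$.

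\subsection{Our Results}

\begin{theorem}\label{thm_proj}
The least number of projections in a sketch universal for $[a,2]$ is
\[
\Theta\left(\epsilon^{-2}\min\left\{\sqrt{L\ln(2/a)},\ L\right\}\right).
\]
\end{theorem}

\begin{theorem}\label{thm_bits}
The least number of bits in a streaming algorithm universal for $[a,2]$ is
\[
\Theta\left(\frac{\epsilon^{-2}L^2}{\sqrt{1+aL}}\right).
\]
\end{theorem}

For fixed $a>0$, universality therefore costs a factor $\Theta(\sqrt{\log D})$ in either measure. For $a=0$ it costs a factor $\Theta(\log D)$, and Wang's bound is optimal. Section \ref{sec_est} gives the upper bounds and Section \ref{sec_lower} the lower bounds.

\section{The Random Quantile Estimator}\label{sec_est}

Let $N\ge0$ be an integer and $h=\lceil2/a\rceil$. If $a=0$, put $N=0$ and $h=2$. Let $G$ be a sum of $N$ independent uniform variables on $\{0,\dots,h-1\}$, and set
\[
\gamma_\alpha=\E\,2^{-\alpha G},\quad \lambda_-=D^{-2},\quad \lambda_+=D^2h^N,\quad W=\ln\frac{\lambda_+}{\lambda_-}=4L+N\ln h.
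\]
A {\em projection at level $\lambda$} is $x=\sum_ir_iu_i$. The $r_i$ are independent, and each is the sum of a Poisson$(\lambda)$ number of independent terms $\pm2^{-G}$ with fair signs.

For $j=1,\dots,k$ independently, draw $\ln\lambda_j$ uniformly from $[\ln\lambda_-,\ln\lambda_+]$, and store a triple $\mathbf{x}_j\in\mathbb{R}^3$ of independent projections at level $\lambda_j$. Nothing here depends on $\alpha$.

The following picture motivates the design but is not used in the proofs. Let $Z=|u_I|2^{-G}$ with $I$ uniform, so that $\E Z^\alpha=\gamma_\alpha\da/D$. This moment is the integral, over all levels, of the $\alpha$th power of the quantiles of $Z$. A projection that is dominated by its largest term reports roughly the $(1-\frac1{\lambda D})$-quantile of $Z$. Without the factor $2^{-G}$, the integral may be concentrated near a single value of $\ln\lambda$, so every level must be watched. With it, the integral is spread over a length of at least about $\sqrt N$, and a sparse random set of levels suffices.

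From each triple we take a smoothed version of its smallest absolute value:
\begin{equation}\label{eqn_M}
M_\alpha(y)=\sum_{l}|y_l|^\alpha-\frac12\sum_{l<l'}\sum_{\pm}|y_l\pm y_{l'}|^\alpha+\frac14\sum_{\pm,\pm}|y_1\pm y_2\pm y_3|^\alpha.
\end{equation}
The smoothing makes the integral over levels exact.

\begin{lemma}\label{lem_id}
Let $0<\alpha<2$ and $B=\int_0^\infty(1-e^{-s})^3s^{-2}ds=3\ln(4/3)$. Then $0\le M_\alpha(y)\le4\min_l|y_l|^\alpha$. If $\E_\lambda$ denotes the expectation for a triple at level $\lambda$, then
\[
\int_0^\infty\E_\lambda M_\alpha(\mathbf{x})\,\frac{d\lambda}{\lambda^2}=B\gamma_\alpha\da.
\]
\textbf{Proof:} See Appendix \ref{app_id}. $\Box$
\end{lemma}

This suggests the estimator
\[
\tilde d_{(\alpha)}=\frac{W}{B\gamma_\alpha k}\sum_{j=1}^k\frac{M_\alpha(\mathbf{x}_j)}{\lambda_j}.
\]
The next lemma is the main step in the upper bounds.

\begin{lemma}\label{lem_var}
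Let $V=W/\sqrt{1+N}$. For $\alpha\in[a,2)$ with $\alpha>0$,
\[
\E\left(\frac{W M_\alpha(\mathbf{x}_1)}{\gamma_\alpha\lambda_1}\right)^2\le CV\da^2,
\qquad\text{and hence}\qquad
\mathrm{Var}\big(\tilde d_{(\alpha)}\big)\le\frac{CV}{k}\,\da^2.
\]
\textbf{Proof:} See Appendix \ref{app_var}. $\Box$
\end{lemma}

\subsection{The Optimal Spread $N$}

A larger $N$ spreads the integral, but it also lengthens the range of levels. To minimize $V$ up to a constant, take $N^*=\lfloor L/\ln h\rfloor$ if $a>0$, and $N^*=0$ if $a=0$. Then $W\le5L$ and
\begin{equation}\label{eqn_V}
V\le C\min\left\{\sqrt{L\ln(2/a)},\ L\right\}.
\end{equation}

\subsection{Bias Correction}

The levels below $\lambda_-$ are negligible. The levels above $\lambda_+$ matter when $\alpha$ is near $2$, but there the projections are nearly normal. We therefore also store an estimate $\hat d_{(2)}\in(1\pm\epsilon/8)d_{(2)}$, valid with probability $0.99$. It takes $O(\epsilon^{-2})$ projections, or $O(\epsilon^{-2}L)$ bits \cite{AMS}. Define
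\begin{align*}
c_\alpha&=\int_0^\infty\frac{1-\cos t}{t^{1+\alpha}}\,dt,\\
\kappa_\alpha&=\frac{1}{Bc_\alpha\gamma_\alpha}\int_{\lambda_+}^\infty\!\int_0^\infty\frac{(1-e^{-\lambda\gamma_2t^2/2})^3}{t^{1+\alpha}}\,dt\,\frac{d\lambda}{\lambda^2}.
\end{align*}
The \textbf{\em random quantile} estimator is
\begin{equation}\label{eqn_est}
\hat d_{(\alpha)}=\tilde d_{(\alpha)}+\kappa_\alpha\,\hat d_{(2)}^{\,\alpha/2},\qquad0<\alpha<2.
\end{equation}
At $\alpha=2$ we return $\hat d_{(2)}$. At $\alpha=0$ we return the limit of (\ref{eqn_est}) as $\alpha\to0+$.

\begin{lemma}\label{lem_bias}
For $0<\alpha<2$, we have $\big|\E\tilde d_{(\alpha)}+\kappa_\alpha d_{(2)}^{\alpha/2}-\da\big|\le C\da/D$.

\textbf{Proof:} See Appendix \ref{app_bias}. $\Box$
\end{lemma}

\subsection{Error (Tail) Bounds}

\begin{lemma}\label{lem_tail}
Let $k\ge CV/\epsilon^2$ with $C$ large, and let $0<\delta<1/2$.
\begin{enumerate}
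\item For each $\alpha\in[a,2]$, $\hat d_{(\alpha)}\in(1\pm\epsilon)\da$ with probability at least $0.9$. The median of $O(\ln(1/\delta))$ independent copies fails with probability at most $\delta$.
\item Suppose $a\ge1/D$, and build the sketch for the range $[a/2,2]$ with $N=N^*$. Then $O(\ln(L/\delta))$ copies give estimates which, with probability $1-\delta$, lie in $(1\pm\epsilon)\da$ for all $\alpha\in[a,2]$ simultaneously.
\end{enumerate}
\textbf{Proof:} See Appendix \ref{app_tail}. $\Box$
\end{lemma}

Part 1 and (\ref{eqn_V}) prove the upper bound in Theorem \ref{thm_proj}. Part 2 allows $\alpha$ to be tuned on the sketch itself, at an extra factor $O(\log\log D)$.

\subsection{Storage Efficiency}

For integer data, every projection is a multiple of $2^{-Nh}$, so a counter takes about $L+Nh$ bits. The best spread for bits is therefore smaller than $N^*$. Take $N=\lfloor aL\rfloor$. Then $Nh\le3L$, $W\le7L$ and $V\le CL/\sqrt{1+aL}$.

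\begin{lemma}\label{lem_bits}
With $N=\lfloor aL\rfloor$, a version of the sketch that is universal for $[a,2]$ can be maintained in $O(\epsilon^{-2}VL)$ bits, including all random bits.

\textbf{Proof:} See Appendix \ref{app_bits}. $\Box$
\end{lemma}

This proves the upper bound in Theorem \ref{thm_bits}.

\section{Lower Bounds}\label{sec_lower}

\subsection{Many Scales in One Vector}

We construct a random vector with $J$ blocks, each of which dominates $\da$ at its own exponent. Let $a>0$, and let $J\ge1$ and $\Delta\ge2$ be integers with $ae^{4J/\Delta}\le2$. Put $\rho=1+2/\Delta$ and
\[
\alpha_j=a\rho^{2(J-j)}\in[a,2],\qquad n_j=2^{(j-1)\Delta},\qquad v_j=2^{\Delta\rho/\alpha_j}\,v_{j+1}.
\]
The last magnitude $v_J>0$ and a noise level $s\ge0$ are free, subject to $(s/v_J)^a\le1/2$.

Let $U\in\mathbb{R}^{Jm}$ have $J$ blocks of $m$ entries, all independent. An entry in block $j$ is $v_j$ times the sum of a Poisson$(2)$ number of standard normals. Let $U^{(j)}$ be the same, except that block $j$ uses Poisson$(2+\eta)$. Let $\xi$ be an independent standard normal vector. To {\em expand} a vector in $\mathbb{R}^{Jm}$ is to repeat each entry of block $j$ exactly $n_j$ times. The result has at most $m2^{J\Delta}$ entries.

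\begin{lemma}\label{lem_sep}
There are absolute constants $C_1,C_2$ such that the following holds for $\eta=C_1\epsilon\le1$ and $m=\lceil C_2/\epsilon^2\rceil$. For each $j$, let $d$ and $d'$ be the values of $d_{(\alpha_j)}/(n_jv_j^{\alpha_j})$ for the expansions of $U+s\xi$ and $U^{(j)}+s\xi$. Then there is a number $\mu$ with
\[
\Prb\big((1+2\epsilon)d<\mu\big)\ge0.99,\qquad\Prb\big((1-2\epsilon)d'>\mu\big)\ge0.99.
\]
This remains true if one independent nonnegative variable, with mean and variance at most $m$, is added to both $d$ and $d'$.

\textbf{Proof:} See Appendix \ref{app_sep}. $\Box$
\end{lemma}

\subsection{The Number of Projections}

The blocks have to share the rank of the sketch. Write $\TV$ for total variation distance.

\begin{lemma}\label{lem_tv}
For every linear map $\Phi$ of rank at most $k$,
\[
\frac1J\sum_{j=1}^J\TV\big(\Phi U,\Phi U^{(j)}\big)\le C\eta\sqrt{k/J}.
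\]
\textbf{Proof:} See Appendix \ref{app_tv}. $\Box$
\end{lemma}

We can now finish the proof of Theorem \ref{thm_proj}. Increasing $a$ only makes the problem easier, so we may assume $\ell=\ln(2/a)\le L$. Take
\[
\Delta=\big\lceil\sqrt{L/\ell}\,\big\rceil+1,\qquad J=\big\lfloor\sqrt{L\ell}/12\big\rfloor,\qquad s=0,\qquad v_J=1.
\]
Then $4J/\Delta\le\ell/3$ and $J\Delta\le L/4$, so the construction applies and fits in $D$ coordinates. By Lemma \ref{lem_sep}, a universal sketch tells $U$ from $U^{(j)}$ with success probability at least $0.65$ under each law. Hence the total variation distance of the two sketches, averaged over $\mathbf{R}$, is at least $0.3$ for every $j$. Lemma \ref{lem_tv} gives $k\ge cJ/\epsilon^2$, as required.

\subsection{The Number of Bits}

A streaming algorithm need not be linear. However, after a long random prefix it can retain at most one useful direction for every $cL$ bits of memory, up to lower-order terms. Also, when $a$ is small, about $1/a$ copies of the construction can be nested in one vector. With $J\asymp\sqrt{aL}$ blocks per copy, these factors multiply to $\epsilon^{-2}\cdot\sqrt{aL}\cdot L/a$.

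\begin{lemma}\label{lem_stream}
Every streaming algorithm universal for $[a,2]$ uses at least $c\epsilon^{-2}L^2/\sqrt{1+aL}$ bits, even if its random bits are free.

\textbf{Proof:} See Appendix \ref{app_stream}. $\Box$
\end{lemma}

This completes the proof of Theorem \ref{thm_bits}.

\section{The Related Work}

Selecting before taking the power, and designing the quantile level around the variance, are ideas of Li \cite{Li}. His estimator refines the median estimator of Indyk \cite{Indyk}. Estimating a norm from cosines of projections goes back to Kane, Nelson and Woodruff \cite{KNW}.

The closest work is that of Wang \cite{Wang}; see also Pettie and Wang \cite{PW}. Wang uses symmetric Poisson projections at many rates, estimates $\sum_i(1-\cos tu_i)$ by a product of three independent factors, and integrates over $t$. Lemma \ref{lem_id} follows this method, and our sketch with $N=0$ is a variant of his. What is new in the upper bounds is the multiplier $2^{-G}$ together with Lemma \ref{lem_var}, which shows that most levels can be skipped.

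Gaussian inputs and second moments of likelihood ratios are standard in lower bounds for linear sketches, e.g., \cite{ANPW}. Lemma \ref{lem_tv} also bounds leverage scores with respect to an independent sample, in the spirit of \cite{CLMMPS}.

Extracting a linear sketch from a streaming algorithm was initiated in \cite{LNW}. Multiparty versions and versions for shorter streams appear in \cite{HLY,JLY}. The nesting of copies in Lemma \ref{lem_stream} plays the role of augmented indexing in \cite{KNW}. We need a reduction that gains a factor $L$ and is compatible with this nesting, and we prove it directly.

\section{Conclusion}

A sketch that serves all $l_\alpha$ distances in a fixed range $[a,2]$, $a>0$, must be $\Theta(\sqrt{\log D})$ times larger than a sketch for one exponent. The factor grows to $\Theta(\log D)$ as the range extends to $0$. This settles the cost of the leading example in \cite{Nelson}. The other families asked about there are not treated here.

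We have not optimized constants or update time. In particular, (\ref{eqn_M}) takes thirteen fractional powers per triple. It would be interesting to reach the same bounds with exact order statistics, and so recover the speed of Li's estimator.

\appendix

\section{Proof of Lemma \ref{lem_id}}\label{app_id}

We may assume $u\ne0$. The following notation is used in Appendices \ref{app_id}--\ref{app_bits}:
\[
P(t)=\prod_{l=1}^3(1-\cos tx_l),\quad
\Psi(t)=\sum_i\E\big(1-\cos(tu_i2^{-G})\big),\quad
T_\alpha=c_\alpha\gamma_\alpha\da.
\]
Splitting the integral for $c_\alpha$ at $t=1$ shows that $c_\alpha\asymp1/(\alpha(2-\alpha))$. By scaling, $\int_0^\infty(1-\cos ty)t^{-1-\alpha}dt=c_\alpha|y|^\alpha$. Expanding the products of cosines in $P$ therefore gives
\begin{equation}\label{eqn_int}
\int_0^\infty P(t)\,t^{-1-\alpha}dt=c_\alpha M_\alpha(\mathbf{x}),\qquad
\int_0^\infty\Psi(t)\,t^{-1-\alpha}dt=T_\alpha.
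\end{equation}
The bounds on $M_\alpha$ follow from $0\le P(t)\le4(1-\cos tx_l)$.

A projection at level $\lambda$ is compound Poisson, with $\E_\lambda\cos tx=e^{-\lambda\Psi(t)}$. Thus $\E_\lambda P(t)=(1-e^{-\lambda\Psi(t)})^3$, and $\int_0^\infty\E_\lambda P(t)\lambda^{-2}d\lambda=B\Psi(t)$. Integrate this against $t^{-1-\alpha}$ and use (\ref{eqn_int}).

\section{Proof of Lemma \ref{lem_var}}\label{app_var}

We first show that no single scale carries much of $T_\alpha$:
\begin{equation}\label{eqn_flat}
\Psi(t)\,t^{-\alpha}\le\frac{C\alpha}{\sqrt{1+N}}\,T_\alpha\qquad\text{for all }t>0.
\end{equation}
Let $K(w)=(1-\cos w)w^{-\alpha}$, and let $\pi(g)=2^{-\alpha g}\,\Prb(G=g)/\gamma_\alpha$ be the tilted law of $G$. Then
\begin{equation}\label{eqn_tilt}
\Psi(t)t^{-\alpha}=\gamma_\alpha\sum_{i:u_i\ne0}|u_i|^\alpha\sum_g\pi(g)K\big(t|u_i|2^{-g}\big).
\end{equation}
If $N=0$, then (\ref{eqn_flat}) follows from $K\le2\le C\alpha c_\alpha$.

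Let $N\ge1$. Since $K(w)\le\min\{w^{2-\alpha}/2,\,2w^{-\alpha}\}$, summing two geometric series gives $\sum_{g\in\mathbb{Z}}K(w2^{-g})\le Cc_\alpha$ for all $w>0$. By (\ref{eqn_tilt}), it suffices to prove $\max_g\pi(g)\le C\alpha/\sqrt N$.

Under $\pi$, $G$ is a sum of $N$ independent variables with law
\[
p(g)=2^{-\alpha g}\,\frac{1-2^{-\alpha}}{1-2^{-\alpha h}},\qquad0\le g<h.
\]
Since $\alpha h\ge2$, we have $\max p\le\alpha$. Let $h'=\lceil2/\alpha\rceil$, so that $2\le h'\le h$. For $g<h'$, we have $p(g)\ge(1-2^{-\alpha})/4\ge3\alpha/32$. So $p$ is a mixture that gives weight $3/16$ to the uniform law on $\{0,\dots,h'-1\}$.

Apply this decomposition to the last $N-1$ summands. Let $n\sim\mathrm{Bin}(N-1,3/16)$ be the number of them drawn from the uniform component. If $n\ge1$, we use the standard bound $C/(h'\sqrt n)$ on the atoms of a sum of $n$ such uniforms \cite{MR}. If $n=0$, the first summand alone bounds the atoms of $G$ by $\alpha$. Hence $\max\pi\le C\alpha\,\E(1+n)^{-1/2}\le C\alpha/\sqrt N$, which proves (\ref{eqn_flat}).

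For $t<t'$, we have $\E_\lambda P(t)P(t')\le8\,\E_\lambda P(t)\le8\min\{1,\lambda\Psi(t)\}^3$. Also,
\[
\int_0^\infty\min\{1,\lambda\Psi\}^3\lambda^{-3}d\lambda=\tfrac32\Psi^2.
\]
The level $\lambda_1$ has density $1/(W\lambda)$ on $[\lambda_-,\lambda_+]$. So (\ref{eqn_int}) gives
\begin{align*}
\E\left(\frac{Wc_\alpha M_\alpha(\mathbf{x}_1)}{\lambda_1}\right)^2
&\le24W\iint_{t<t'}\Psi(t)^2(tt')^{-1-\alpha}\,dt\,dt'\\
&=\frac{24W}{\alpha}\int_0^\infty\Psi(t)^2\,t^{-1-2\alpha}dt\ \le\ CV\,T_\alpha^2.
\end{align*}
The last step uses (\ref{eqn_flat}) and (\ref{eqn_int}). Divide by $c_\alpha^2\gamma_\alpha^2$.

\section{Proof of Lemma \ref{lem_bias}}\label{app_bias}

By homogeneity, assume $\max_i|u_i|=1$. Then $\da\ge1$ and $\gamma_\alpha\ge h^{-N}$, so $T_\alpha\ge ch^{-N}/\alpha$. Let
\[
f(\lambda)=\int_0^\infty(1-e^{-\lambda\Psi(t)})^3t^{-1-\alpha}dt.
\]
Let $I_-$, $I$, $I_+$ be the integrals of $f(\lambda)\lambda^{-2}$ over $(0,\lambda_-)$, $[\lambda_-,\lambda_+]$ and $(\lambda_+,\infty)$. Then $I_-+I+I_+=BT_\alpha$ and $I=Bc_\alpha\gamma_\alpha\E\tilde d_{(\alpha)}$.

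Since $(1-e^{-\lambda\Psi})^3\le\lambda^2\Psi^2$ and $\Psi\le2D$, we get $I_-\le2D\lambda_-T_\alpha=2T_\alpha/D$.

Define $f_0$ and $I_0$ like $f$ and $I_+$, with $\Psi$ replaced by $\Psi_0(t)=\gamma_2d_{(2)}t^2/2$. By scaling, $I_0=Bc_\alpha\gamma_\alpha\kappa_\alpha d_{(2)}^{\alpha/2}$, which is finite. We have $\Psi\le\Psi_0$ everywhere, and $\Psi\ge(1-1/D)\Psi_0$ for $t\le D^{-1/2}$. By concavity of $1-e^{-y}$,
\[
0\le f_0(\lambda)-f(\lambda)\le\frac3Df_0(\lambda)+\int_{D^{-1/2}}^\infty t^{-1-\alpha}dt\le\frac3Df_0(\lambda)+\frac D\alpha.
\]
Therefore
\[
0\le I_0-I_+\le\frac{3I_0}{D}+\frac{D}{\alpha\lambda_+}\le\frac{3I_0}D+\frac{CT_\alpha}D.
\]
As $I_+\le BT_\alpha$, this gives $I_0\le CT_\alpha$ and then $I_0-I_+\le CT_\alpha/D$. Thus $|I+I_0-BT_\alpha|\le CT_\alpha/D$, which is the claim.

\section{Proof of Lemma \ref{lem_tail}}\label{app_tail}

\textbf{Part 1.} Lemma \ref{lem_bias} implies $\kappa_\alpha d_{(2)}^{\alpha/2}\le2\da$. So when $\hat d_{(2)}$ is accurate, using it in place of $d_{(2)}$ costs at most $\epsilon\da/4$. The bias is also at most $\epsilon\da/4$. For $0<\alpha<2$, Chebyshev's inequality and Lemma \ref{lem_var} finish the proof.

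As $\alpha\to0+$, both $\alpha c_\alpha$ and $\alpha$ times the inner integral in $\kappa_\alpha$ tend to $1$. The inner integral is proportional to $\lambda^{\alpha/2}$, so $\kappa_\alpha$ converges, and so does (\ref{eqn_est}). The probability bound is uniform in $\alpha$ and passes to the limit. The claim about medians is the Chernoff bound.

\medskip\noindent\textbf{Part 2.} Assume $\max_i|u_i|=1$. If $\alpha\ge2-\epsilon/L$, H\"older's inequality gives $1\le\da/d_{(2)}^{\alpha/2}\le e^{\epsilon/2}$. For these exponents each copy returns $\hat d_{(2)}^{\,\alpha/2}$.

Cover $[a,2-\epsilon/L]$ by $O(L^2)$ intervals $[\beta-\varrho,\beta+\varrho]$, with centers $\beta$ in that range and $\varrho=\min\{\beta/L,\,2-\beta\}/8$. On the doubled interval $[\beta-2\varrho,\beta+2\varrho]$, each factor of $T_\alpha$ varies by at most a constant factor:
\begin{itemize}
\item $c_\alpha\asymp1/(\alpha(2-\alpha))$;
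\item $\da\le d_{(\alpha')}\le D^{1-\alpha'/\alpha}\da$ for $\alpha'<\alpha$;
\item $|\frac{d}{d\alpha}\ln\gamma_\alpha|=\ln2\cdot\E_\pi G\le N/\alpha\le2L/\alpha$.
\end{itemize}
For complex $z$ with $0<\mathrm{Re}\,z<2$, let
\[
F(z)=\frac Wk\sum_j\lambda_j^{-1}\int_0^\infty P_j(t)t^{-1-z}dt,
\]
where $P_j$ is the function $P$ of the triple $\mathbf{x}_j$. Then $F-\E F$ is analytic. Since $P_j\ge0$ and $|t^{-z}|=t^{-\mathrm{Re}\,z}$, Lemma \ref{lem_var} gives $\E|F(z)-\E F(z)|^2\le CVT_\beta^2/k$ on the circle $|z-\beta|=2\varrho$. By Cauchy's integral formula, the same bound holds, with a larger constant, for the expected supremum of $|F-\E F|^2$ over $[\beta-\varrho,\beta+\varrho]$.

So each copy is accurate on this whole interval with probability $0.9$. Take medians, and apply the Chernoff bound and a union bound over the intervals.

\section{Proof of Lemma \ref{lem_bits}}\label{app_bits}

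We use the following theorem of Gopalan, Kane and Meka \cite{GKM}. For all $m,n$ and $\zeta>0$, there is an explicit generator of strings $y\in[m]^n$ with seed length $O(\log(mn/\zeta)(\log\log(mn/\zeta))^2)$ and the following property. For all functions $f_i$ from $[m]$ to the complex unit disc, $\E\prod_if_i(y_i)$ is within $\zeta$ of its value for uniform $y$.

If $u=0$, the estimate is $0$. Otherwise $\da\ge1$, because $u$ is integral. Note that $\lambda_+$, $1/\lambda_-$, $1/\gamma_\alpha$ and $2^{Nh}$ are all at most $D^C$. We make three changes to the sketch.

First, draw $\ln\lambda_j$ from an equally spaced grid of $D^2$ points. The logarithms of $\lambda^{-1}(1-e^{-\lambda\Psi})^3$ and $\lambda^{-2}(1-e^{-\lambda\Psi})^3$ are $2$-Lipschitz in $\ln\lambda$. So $\E\tilde d_{(\alpha)}$ changes by a factor $1\pm C/D$, and the bound in Lemma \ref{lem_var} changes by a constant factor.

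Second, generate the $3D$ entries of a triple pseudorandomly. An entry exceeds $2\lambda_+$ in absolute value with probability at most $e^{-cD^2}$, and otherwise it takes one of $D^C$ values. So, up to any inverse polynomial error in total variation, it is a function of a uniform symbol from an alphabet of polynomial size, bounded by $2\lambda_+$. Produce these symbols with the generator above.

The functions $P(t)$ and $P(t)P(t')$ are linear combinations of terms $\exp(\sqrt{-1}\sum_lt_lx_l)$, with coefficients of total absolute value at most $64$. Each term is a product over the entries. Thus, for $\zeta=D^{-C'}$ with $C'$ any constant, a seed of $O(L\log^2L)$ bits preserves $\E_\lambda P(t)$ and $\E_\lambda P(t)P(t')$ within $\zeta$, for all $t,t'$ and $\lambda$.

Both before and after the change, $\E_\lambda P(t)\le(tH)^6$ for some $H=D^{O(1)}$ that does not depend on $C'$. Split the integrals in (\ref{eqn_int}) at $t=\zeta^{1/6}/H$, and use $c_\alpha\ge c/\alpha$. Then $\E_\lambda M_\alpha$ changes by at most $C\zeta^{2/3}H^2$, and $\E_\lambda M_\alpha^2$ by at most $C\zeta^{1/3}H^4$. For large $C'$, these errors are below $1/D$ even after multiplication by $(W/(\lambda_-\gamma_\alpha))^2$.

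Third, choose the $k$ pairs (level, seed) pairwise independently. This takes $O(L\log^2L)$ bits in total and suffices for Chebyshev's inequality.

The proof of part 1 of Lemma \ref{lem_tail} now applies. Each of the $3k$ counters takes $O(L)$ bits. Since $V\ge c\sqrt L$, the counters dominate the space.

\section{Proof of Lemma \ref{lem_sep}}\label{app_sep}

Fix $j$, and let $\alpha=\alpha_j$ and $w_i=n_iv_i^\alpha$. Then $w_{i+1}/w_i=2^{\Delta(1-\rho\alpha_j/\alpha_i)}$. For $i\ge j$, this is at most $2^{\Delta(1-\rho)}\le1/2$. For $i<j$, it is at least $2^{\Delta(1-1/\rho)}\ge2$. Hence $w_i/w_j\le2^{-|i-j|}$.

An entry of block $i$ with Poisson count $n$ contributes
\[
\frac{w_i}{w_j}\left(n+\frac{s^2}{v_i^2}\right)^{\alpha/2}|g|^\alpha
\]
to $d$ or $d'$, where $g$ is standard normal. These contributions are independent. So $d$ and $d'$ have means and variances at most $Cm$, with or without the added variable. Here $C$ does not depend on $\eta\le1$.

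Couple the counts in block $j$ by adding an independent Poisson$(\eta)$ variable to each. No contribution decreases. With probability $e^{-2}(1-e^{-\eta})$, a count rises from $0$ to at least $1$. The middle factor above then rises from at most $1/2$ to at least $1$. Since $\E|g|^\alpha\ge c$, we get $\E d'-\E d\ge c\eta m$.

For large $C_2$, Chebyshev's inequality puts each of $d$ and $d'$ within $\epsilon m$ of its mean with probability $0.99$. For large $C_1$, the midpoint of the two means serves as $\mu$.

\section{Proof of Lemma \ref{lem_tv}}\label{app_tv}

Let $\Lambda_j$ be the counting measure on the $m$ vectors $v_j\Phi e$, where $e$ runs over the coordinate vectors of block $j$. Then $\Phi U=\sum_zg_zz$. The sum runs over a Poisson process of intensity $2\sum_j\Lambda_j$, with points labeled by their blocks, and the $g_z$ are independent standard normals. The vector $\Phi U^{(j)}$ has {\em extra} points of intensity $\eta\Lambda_j$.

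Split the process into independent halves, each of intensity $\sum_j\Lambda_j$. Condition on the points of the first half, but not on their normal coefficients. Their contribution is $\mathcal{N}(0,\Sigma)$, where $\Sigma=\sum zz^{\rm T}$. On the range of $\Sigma$, put $\langle z,z'\rangle=z^{\rm T}\Sigma^+z'$, where $\Sigma^+$ is the pseudoinverse.

Call $z$ {\em light} if it lies in this range and $\langle z,z\rangle\le1/2$. Call it {\em heavy} otherwise. Define
\[
H_j=\Lambda_j(\text{heavy}),\qquad F_j=\iint_{\rm light}\langle z,z'\rangle^2\,\Lambda_j(dz)\Lambda_j(dz').
\]

\noindent\textbf{Heavy extra points.} Merge them with the heavy points of block $j$ in the second half. This multiplies an intensity of total mass $H_j$ by $1+\eta$. The Kullback--Leibler divergence is at most $\eta^2H_j$, so the cost in total variation is at most $\eta\sqrt{H_j}$.

\medskip\noindent\textbf{Light extra points.} Let $\nu_\theta$ be the law of $\mathcal{N}(0,\Sigma)$ plus the contribution of light points of intensity $\theta\Lambda_j$. Its derivative in $\theta$ is the convolution of a probability measure with the signed measure
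\[
\sigma=\int_{\rm light}\big(\mathcal{N}(0,\Sigma+zz^{\rm T})-\mathcal{N}(0,\Sigma)\big)\Lambda_j(dz).
\]
Let $\varphi_z$ be the density of $\mathcal{N}(0,\Sigma+zz^{\rm T})$ with respect to $\mathcal{N}(0,\Sigma)$. For light $z,z'$ and independent standard normals $g,g'$,
\[
\int\varphi_z\varphi_{z'}\,d\mathcal{N}(0,\Sigma)=\E\,e^{gg'\langle z,z'\rangle}=(1-\langle z,z'\rangle^2)^{-1/2}\le1+\langle z,z'\rangle^2.
\]
By Cauchy--Schwarz, $\|\sigma\|_1\le\sqrt{F_j}$. Hence $\TV(\nu_0,\nu_\eta)\le\eta\sqrt{F_j}$. Combining the two steps and removing the conditioning,
\begin{equation}\label{eqn_HF}
\TV(\Phi U,\Phi U^{(j)})\le\eta\left(\sqrt{\E H_j}+\sqrt{\E F_j}\right).
\end{equation}

\noindent\textbf{Sharing the rank.} The matrix $(\langle z,z'\rangle)$, indexed by the points of the first half, is an orthogonal projection of rank at most $k$. Let $\theta_j$ be the expected sum of its diagonal entries over the points of block $j$. Then $\sum_j\theta_j\le k$. The expected sum of its squared entries within block $j$ is at most $\theta_j$, because the squares in each row sum to the diagonal entry.

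We apply the Mecke formula \cite{LP}. It says that an expected sum over distinct points of a Poisson process equals the integral, against the intensity, of the expectation with those points added.

An added point $z$ has diagonal entry $1$ if it lies outside the range of $\Sigma$, and $\langle z,z\rangle/(1+\langle z,z\rangle)$ otherwise. For heavy $z$ this is at least $1/3$. So $\E H_j\le3\theta_j$.

Now add two light points $z,z'$ with $2\times2$ Gram matrix $\Gamma$. Their submatrix of the new projection is $\Gamma(I+\Gamma)^{-1}$. Its off-diagonal entry is $\langle z,z'\rangle/\det(I+\Gamma)$, and $\det(I+\Gamma)\le9/4$. So $\E F_j\le(9/4)^2\theta_j$.

By (\ref{eqn_HF}), the $j$th distance is at most $C\eta\sqrt{\theta_j}$. Average over $j$ and use concavity of the square root.

\section{Proof of Lemma \ref{lem_stream}}\label{app_stream}

We may assume $a\ge144/L$, since raising a smaller $a$ to this value changes the bound only by a constant factor. Suppose the algorithm uses $S$ bits. In the construction of Section \ref{sec_lower}, take
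\[
\Delta=\big\lceil\sqrt{aL}\,\big\rceil+1,\qquad J=\big\lfloor\sqrt{aL}/12\big\rfloor,\qquad s=D^{16},\qquad v_J=D^{17}.
\]
Then $4J/\Delta\le1/3$ and $J\Delta\le aL/4$. Hence $\alpha_j\le2a$, $\sum_jn_j\le D^{a/4}$ and $v_1\le D^{18}$. Let $n=Jm$.

We use $Q=\lceil1/(500a)\rceil$ groups of $n$ entries each. Group $q$ is expanded, and the result is repeated $A^{q-1}$ times, where $A=\lceil D^{90a}\rceil$. This takes at most $2mD^{1/4}A^{Q-1}\le D$ coordinates. An update to an entry is applied to all of its copies.

\medskip\noindent\textbf{The stream.} In round $t=1,\dots,\tau$, where $\tau=D^{40}$, add to each group $q$ an independent uniform vector $X_{t,q}\in\{0,\dots,D-1\}^n$. Let $Y_q=\sum_tX_{t,q}$.

The last round depends on a pair $(q,j)$. It subtracts $Y_{q'}$ from every group $q'>q$. To group $q$ it adds $\mathrm{round}(U'+s\xi-Y_q)$, where $U'$ is either $U$ or $U^{(j)}$. Then we query $\alpha_j$. With probability $1-o(1)$, the stream respects the bounds of the model.

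At the end, the groups above $q$ are zero, and group $q$ equals $\mathrm{round}(U'+s\xi)$. With probability $1-o(1)$, all entries of group $q$ exceed $D^{14}$ in absolute value, so rounding has relative effect $o(\epsilon)$.

The groups below $q$ have independent entries bounded by $D^{41}$. Measure contributions to $d_{(\alpha_j)}$ in units of $A^{q-1}n_jv_j^{\alpha_j}$. One entry from each of the lower blocks contributes, in total, at most $2D^{a/4}D^{82a}/A\le1$. So the lower groups add a variable with mean and variance at most $m$.

By Lemma \ref{lem_sep}, for every $(q,j)$ the answer tells $U'=U$ from $U'=U^{(j)}$ with success probability at least $0.65$ under each law. We now bound this advantage for an arbitrary fixing of the algorithm's random bits.

\medskip\noindent\textbf{Few directions are remembered.} Let $\Pi$ list the memory states after rounds $1,\dots,\tau$. Let $Z_q$ consist of $\Pi$ and all $X_{t,q'}$ with $q'>q$. Fixing $\Pi$ imposes a separate condition on each round. Therefore $X_{1,q},\dots,X_{\tau,q}$ are independent given $Z_q$. Define
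\[
\Sigma_q=\frac1\tau\sum_t\mathrm{Cov}(X_{t,q}\mid Z_q),
\]
and let $k_q$ be the number of eigenvalues of $\Sigma_q$ below $1$.

An integer random vector with covariance $\Sigma$ has entropy at most $\frac12\ln\det(2\pi e(\Sigma+I/12))$. To see this, add a uniform point of the unit cube and compare with the normal law. By concavity of $\ln\det$, for each value of $Z_q$, the conditional entropy of $X_{t,q}$ averaged over $t$ is at most
\[
\tfrac12\ln\det\big(2\pi e(\Sigma_q+I/12)\big)\le(n-k_q)L+Cn.
\]
Here we applied the AM--GM inequality to the $n-k_q$ large eigenvalues, using $\mathrm{tr}(\Sigma_q+I/12)\le nD^2$.

On the other hand, the entropy of all the $X_{t,q}$ given $\Pi$ is at least $\tau QnL-\tau S$. The chain rule over $q=Q,\dots,1$ gives
\begin{equation}\label{eqn_kq}
\frac1Q\sum_q\E k_q\le\frac{S/Q+Cn}{L}.
\end{equation}

\noindent\textbf{The other directions are lost.} The answer is a function of $Z_q$ and $U'+s\xi-Y_q$. Fix $Z_q$. Let $Y^*$ be normal, with the conditional mean of $Y_q$ and covariance $\tau\Sigma_q$.

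For a measurable $f$ with values in $[0,1]$, the function $y\mapsto\E f(y+s\xi)$ has third derivatives at most $C/s^3$ along unit directions. Replace the $X_{t,q}$ one at a time by normal vectors with the same means and covariances (Lindeberg's method). This gives
\[
\TV(s\xi-Y_q,\ s\xi-Y^*)\le C\tau(D\sqrt n)^3/s^3=o(1).
\]
Let $\Phi$ be the orthogonal projection onto the eigenvectors of $\Sigma_q$ with eigenvalues below $1$. It has rank $k_q$. Along all other eigenvectors, $Y^*$ has variance at least $\tau$. Hence
\[
\TV(U'-Y^*,\ \Phi U'-Y^*)\le\E\|U'\|_2/\sqrt\tau\le Cv_1\sqrt{n/\tau}=o(1).
\]
So, given $Z_q$, the two laws of the answer are within $\TV(\Phi U,\Phi U^{(j)})+o(1)$ of each other. The map $\Phi$ does not depend on $j$.

\medskip\noindent\textbf{The final count.} Average over $j$ using Lemma \ref{lem_tv}. Then average over $Z_q$, $q$ and the random bits, using (\ref{eqn_kq}) and Jensen's inequality. We obtain
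\[
0.3\le C\eta\sqrt{\frac{S/Q+Cn}{JL}}+o(1).
\]
Thus $S/Q+Cn\ge cJL/\epsilon^2$. Since $n=O(J/\epsilon^2)$ and $L$ is large,
\[
S\ge cQJL/\epsilon^2\ge c\,\epsilon^{-2}L^{3/2}/\sqrt a,
\]
which is the claimed bound.

\end{document}
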